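# A SHARP THRESHOLD FOR MOTIF FINDING IN THE VM MODEL

Claude

*Autonomous unpublished manuscript*

In the VM model of motif finding, each of $n$ random DNA sequences of length $m$ hides one mutated copy of a random consensus $c$ of length $L$. Liu, Ma and Wang showed that voting algorithms recover $c$ when $L$ is a large enough multiple of $\log m$, $n$ is much larger than $L$, and $c$ optimizes their score. We determine the number of sequences that is needed, including its leading constant. Fix a mutation probability in $(0,\frac34)$, let $L\to\infty$, and let $m\ge L$ be arbitrary. The threshold is
$$n^*=\max\left\{\frac{L\ln 4}{J},\ \frac{\ln L}{B}\right\},$$
where $B$ is an explicit constant and $J$ is an explicit sum of $L+1$ terms. For every fixed $\eta>0$, a polynomial time algorithm finds $c$ from $(1+\eta)n^*$ sequences with probability tending to 1. With $(1-\eta)n^*$ sequences, the success probability of every algorithm tends to 0. The degree of the polynomial depends on the mutation probability. No lower bound on $L$ in terms of $m$ is required, and no optimality of $c$ is assumed.

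## 1. INTRODUCTION

A motif is a short pattern that occurs, with mutations, in each of several sequences. A weak motif may be invisible in two sequences and yet be recoverable from many. In this paper we ask how many. We use the VM model of Pevzner and Sze [1], in which every letter of every planted copy mutates independently with probability $\frac34-\epsilon$.

Liu, Ma and Wang [2] analyzed the Selecting $k$ Voting algorithm in this model. Like the approximation scheme of Ref. 3, it starts from the consensus of $k$ substrings. Let $\frac14+\delta_k$ be the probability that a letter in the consensus of $k$ planted copies is correct. Their main theorem (Theorem 3.2 of Ref. 2) assumes that
$$L>\frac{9}{8\epsilon^2\delta_k^2}\log\frac{3m}{\epsilon},\qquad \frac{n}{\log n}\ge\frac{9}{2\epsilon^2},$$
and that $c$ minimizes the total distance to the input sequences. It states that $r$ rounds find $c$ with probability at least $1-(\frac34)^r-\frac{4L}{n}$. This bound is empty unless $n>4L$.

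Fu, Kao and Wang [4, 5] and Fu, Fu and Xue [6] gave fast algorithms for a model with more general mutations. Ref. 4 needs a large alphabet. For DNA, Ref. 6 recovers any motif of length at least $C\log m$ from $O(\log m)$ sequences, provided that the mutation probability is below a small constant. These results give no sharp constants and do not cover shorter motifs. The limits of motif finding have been studied through the frequency of spurious motifs [7–9] and through Fisher information [10]. The closest phase transition that we know of is due to Romanov, Bendory and Ordentlich [11], for a Gaussian signal observed under cyclic shifts. They found the sample complexity at small error when the shifts can be identified, and gave lower bounds when they cannot.

We have three results, all for fixed $\epsilon$ and $L\to\infty$. First, $(1+\eta)n^*$ sequences suffice in polynomial time for every $m\ge L$ (Theorem 3.2). Second, with $(1-\eta)n^*$ sequences every algorithm fails with probability tending to 1 (Theorem 4.1). As the motif becomes shorter relative to $\ln m$, the threshold $n^*$ moves from order $\ln L$, through order $\sqrt L$, to a power of $m$ (Corollary 4.1). To our knowledge, no sharp threshold was known for this model. Third, one round of Selecting $k$ Voting already succeeds with the optimal number $(1+\eta)\ln L/B$ of sequences. It needs no optimality assumption on $c$, and the coefficient of $\log m$ in its length condition drops by a factor of at least four (Theorem 3.1).

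Several ideas come from earlier work. Comparing the information content of a site with the logarithm of the number of possible positions goes back to Schneider et al. [12]. Thresholds of the form entropy divided by information per sample occur in sparse regression [13]. Approximate recovery followed by a local correction is used in Refs. 11 and 14. The change of measure in our lower bound is standard in channel coding [15]. The main work here concerns short motifs, where we must compute the information in one sequence up to a factor $1+o(1)$ despite overlapping substrings, and must correct the last errors even when the copies cannot be aligned.

## 2. PROBABILITY MODEL

Let $\Sigma=\{A,C,G,T\}$ and fix $0<\epsilon<\frac34$. Put
$$a=\tfrac14+\epsilon,\qquad b=\tfrac14-\tfrac\epsilon3,\qquad N=m-L+1.$$
For $x\in\Sigma^L$, a *copy* of $x$ has independent letters. Its $j$-th letter is $x[j]$ with probability $a$, and is each other letter with probability $b$. Let $Q$ be the uniform distribution on $\Sigma^m$. To sample from $P_x$, we draw a sequence from $Q$, draw $H$ uniformly from $\{1,\dots,N\}$, and overwrite the $L$ letters starting at $H$ with a copy of $x$.

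**Definition 2.1.** In the *planted motif problem*, $c$ is uniform in $\Sigma^L$, and $s_1,\dots,s_n$ are drawn independently from $P_c$. Given these sequences, $L$ and $\epsilon$, the task is to output $c$.

The *window* $s^h$ is the substring of $s$ of length $L$ starting at $h$. For $x,y\in\Sigma^L$, let $A(x,y)$ be the number of positions where they match, and let $d(x,s)=L-\max_h A(x,s^h)$. Define
$$\beta=\ln\frac ab,\qquad D=a\ln 4a+3b\ln 4b,\qquad B=-\ln\big(2\sqrt{ab}+2b\big),\qquad M=DL-\ln N,$$
and, for real $i$,
$$u(i)=\frac{(4a)^i(4b)^{L-i}}{N}=e^{M+\beta(i-aL)}.$$
The likelihood ratios of one sequence and of the whole input are
$$\Lambda_x(s)=\frac{P_x(s)}{Q(s)}=\sum_{h=1}^N U_h(x),\qquad \mathcal L(x)=\prod_{i=1}^n\Lambda_x(s_i),$$
where $U_h(x)=u(A(x,s^h))$. Since $c$ is uniform, no estimator has a larger success probability than a maximizer of $\mathcal L$.

**Definition 2.2.** Let $X\sim\mathrm{Bin}(L,a)$ and $U=u(X)$. Let $\varphi(v)=(1+v)\ln(1+v)-v$ and $g(v)=\varphi(v)/v$. Put
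$$J=E\,g(U)=\sum_{i=0}^L\binom Li a^i(1-a)^{L-i}g(u(i)),\qquad n^*=\max\left\{\frac{L\ln4}{J},\frac{\ln L}{B}\right\}.$$

We also use $K=E\min(U,1)$, and write $v_+=\max(v,0)$. For every function $f$,
$$E_Q\,U_h(x)=\frac1N,\qquad N\,E_Q\big[U_h(x)f(U_h(x))\big]=Ef(U).\tag{1}$$
The function $g(v)=\int_0^1\ln(1+\theta v)\,d\theta$ is increasing and concave, and
$$\max\{\tfrac13\min(v,1),\ (\ln v)_+-1\}\le g(v)\le\min(v,1)+(\ln v)_+.$$
For large $L$ we have $\Pr(X\ge aL)\ge\frac13$. Hence
$$K\ge\tfrac13\min(1,e^M),\qquad \tfrac13K\le J\le K+E(\ln U)_+,\qquad M-1\le J\le 1+M_++\beta\sqrt L.\tag{2}$$

We compare candidates up to shifts. For $|q|<L$, let $\Delta_q(x,y)$ be $L$ minus the number of $j$ with $1\le j,\,j+q\le L$ and $x[j]=y[j+q]$. Then $\Delta=\min_q\Delta_q$ is a metric on $\Sigma^L$. Choosing the shift, the exceptional positions and their letters gives, for integers $1\le d\le L$,
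$$\#\{x:\Delta(x,c)\le d\}\le(2d+1)\binom Ld4^d\le(33L/d)^d.\tag{3}$$

**Observation 2.1.** Let $s\sim P_y$ and condition on $H$. The letters of the window $s^{H+q}$ are independent. They match $x$ with probability $a$ in $L-\Delta_q(x,y)$ positions. In the other positions, which we call *lost*, they match with probability at most $\frac14$.

Throughout, $L\to\infty$, while $m\ge L$ and $n$ depend on $L$ arbitrarily. The number $\eta\in(0,1)$ is fixed. Implied constants may depend on $\epsilon$ and on other fixed parameters. "With high probability" means with probability $1-o(1)$.

To prove a limit, it suffices to prove it along some further subsequence of any given subsequence. We may therefore distinguish two cases. In the *long case*, $M\ge\gamma L$ for a fixed $\gamma>0$. In the *short case*, $M_+=o(L)$.

We use Hoeffding's inequality [16]: a sum of $j$ independent variables in $[0,1]$ exceeds its mean by $v$ or more with probability at most $e^{-2v^2/j}$. The same bound holds for the lower tail and for sampling without replacement.

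## 3. ALGORITHMS

Section 3.1 treats the long case, Sections 3.2–3.4 treat the short case, and Section 3.5 combines them.

### 3.1. Voting for Long Motifs

Overlapping windows are dependent when $c$ is fixed. Averaging over $c$ removes much of this dependence.

**Lemma 3.1.** *Let $c$ be uniform.*

*(a) If $s\sim Q$ is independent of $c$ and $h\ne h'$, then $A(c,s^h)$ and $A(c,s^{h'})$ are independent.*

*(b) Let $s\sim P_c$. Let $t$ be $c$, or the consensus of $k$ further copies of $c$ with ties broken at random. Given $H$, we have $A(t,s^h)\sim\mathrm{Bin}(L,\frac14)$ for each $h\ne H$. This remains true if $s$ is extended by independent uniform letters.*

*(c) With high probability, $\Delta_q(c,c)\ge 2L/3$ for all $q\neq0$.*

**Proof.** Identify $\Sigma$ with $\mathbb Z_4$. If independent uniform letters are placed on the vertices of a forest, the differences along its edges are independent and uniform.

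For (a), join $c[j]$ to $s[h+j-1]$ and to $s[h'+j-1]$. The resulting graph is a disjoint union of paths.

For (b), write $s=s^\circ+e$, where $s^\circ$ contains $c$ unchanged at $H$ and $e$ is the mutation noise. The string $s^\circ$ is uniform and independent of $(H,e,t-c)$. Given this triple, $t[j]-s[h+j-1]$ equals $s^\circ[H+j-1]-s^\circ[h+j-1]$ plus a constant. These edges again form disjoint paths.

For (c), the same argument gives $L-\Delta_q(c,c)\sim\mathrm{Bin}(L-|q|,\frac14)$. Apply Hoeffding's inequality and a union bound. □

Consider one column of $n$ aligned copies, and fix a wrong letter. Score a copy $+1$ if it shows this letter, $-1$ if it shows the correct letter, and $0$ otherwise. The moment generating function of the score has its minimum $e^{-B}$ at $\beta/2$. Thus, for $k\ge0$,
$$\Pr(\text{the correct letter leads the wrong one by at most }k\text{ votes})\le e^{\beta k/2-Bn}.\tag{4}$$

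The next lemma proves the optimality of $c$ that Ref. 2 assumes. We also need its local form in the short case.

**Lemma 3.2.** *Suppose that $M\ge L^{2/3}$ and $(1+\eta)\ln L/B\le n\le L^2$. With high probability, $c$ is the unique minimizer of $\sum_i d(x,s_i)$ among all $x$ with $\Delta(x,c)\le M/(10\beta)$. In the long case, with high probability it is the unique minimizer in $\Sigma^L$.*

**Proof.** For the analysis, extend each $s_i$ by $L$ uniform letters at both ends. It then has at most $3LN$ windows. Let $H_i$ be its planted position. Consider the event that, in every extended sequence, the planted window has at least $aL-M/(4\beta)$ matches with $c$ and all other windows have at most $aL-M/(2\beta)$. By Hoeffding's inequality, Lemma 3.1(b), and Markov's inequality applied to $U_h(c)$, this event fails with probability at most
$$ne^{-M^2/(8\beta^2L)}+3Lne^{-M/2}=o(1).$$

Assume the event, and let $\Delta_q(x,c)\le M/(10\beta)$. We have $|A(x,s_i^{h+q})-A(c,s_i^h)|\le\Delta_q(x,c)$. So no window of the original $s_i$ matches $x$ better than $s_i^{H_i+q}$. Let $v_j(\sigma)$ count the $i$ with $s_i[H_i+j-1]=\sigma$. Then
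$$nL-\sum_i d(x,s_i)\le\sum_{j=1}^Lv_{j+q}(x[j]),\qquad nL-\sum_i d(c,s_i)\ge\sum_{j=1}^Lv_j(c[j]).$$
By (4), with probability at least $1-3L^{-\eta}$ the letter $c[j]$ is the strict winner of column $j$ for all $1\le j\le L$. This settles $q=0$.

For $q\ne0$, the first sum uses $|q|$ background columns in place of $|q|$ motif columns. For each of the $4^{|q|}$ choices of letters, these background columns contribute $\mathrm{Bin}(n|q|,\frac14)$ votes. The omitted motif columns contribute $\mathrm{Bin}(n|q|,a)$ votes to the second sum. The probability that the former count reaches the latter for some $q$ and some choice of letters is at most
$$\sum_{q\neq0}2\cdot4^{|q|}e^{-\epsilon^2n|q|/2}=o(1).$$
This proves the first claim.

Now let $M\ge\gamma L$. Put $\rho=\gamma/(10\beta)$ and $\zeta=\min\{\epsilon\rho/2,\gamma/(2\beta),a\}$. Fix $c$ and $x$ with $\Delta(x,c)>\rho L$. A window that overlaps the planted one has at most $(a-\epsilon\rho)L$ expected matches with $x$. The probability that some window disjoint from the planted one has more than $(a-\zeta)L$ matches is at most $1/u((a-\zeta)L)\le e^{-\gamma L/2}$. Therefore
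$$\Pr\big(d(x,s_i)<(1-a+\zeta)L\big)\le e^{-\Omega(L)}.$$
The probability that this happens for at least $\zeta n/2$ sequences is at most $2^ne^{-\Omega(nL)}=o(4^{-L})$. So, with high probability, every such $x$ has total distance at least $(1-a+\zeta/2)nL$. With high probability, the total distance of $c$ is at most $(1-a+o(1))nL$. □

```
                          Algorithm 1
Input    Sequences s_1, ..., s_n and integers L and k.
Output   A string of length L.
1. For every choice of one window in each of s_1, ..., s_k, do
2.     Let t be the consensus of these windows (ties broken at random).
3.     In each of the n sequences, take a window closest to t.
4.     Record the consensus of these n windows as a candidate.
5. Return a candidate x with the least total distance to s_1, ..., s_n.
```
Fig. 1. One round of the Selecting $k$ Voting algorithm of Ref. 2.

Algorithm 1 (Fig. 1) takes time $O(Lm^{k+1}n)$. Put
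$$I(v)=v\ln4v+(1-v)\ln\tfrac{4(1-v)}3,\qquad a_k=\tfrac14+\tfrac43\epsilon\delta_k,\qquad D_k=I(a_k).$$
We have $\epsilon\le\delta_k\le\frac34$ and $\delta_k\to\frac34$ as $k\to\infty$. Hence $0<D_k\le D$ and $D_k\to D$.

**Theorem 3.1.** *Fix $\epsilon$, $k\ge1$ and $\gamma,\eta>0$. If $\ln N\le(D_k-\gamma)L$ and $(1+\eta)\ln L/B\le n\le L^2$, then Algorithm 1 outputs $c$ with high probability.*

**Proof.** Consider the iteration that chooses the $k$ planted windows. Fix $a'\in(\frac14,a_k)$ with $I(a')\ge D_k-\gamma/2$. For $i>k$, the number of matches between $t$ and the planted window of $s_i$ is $\mathrm{Bin}(L,a_k)$. It exceeds $a'L$ with probability $1-e^{-\Omega(L)}$. By Lemma 3.1(b) and the Chernoff bound, some other window reaches $a'L$ matches with probability at most $Ne^{-I(a')L}\le e^{-\gamma L/2}$.

So, with high probability, Step 3 takes the planted window for every $i>k$. By (4), with probability $1-O(L^{-\eta})$ these $n-k$ windows give the correct letter a lead of more than $k$ in every column. Then $c$ is a candidate. Since $M\ge\gamma L$, Lemma 3.2 shows that Step 5 returns it. □

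The restriction $n\le L^2$ costs nothing, because extra sequences can be ignored. Pinsker's inequality gives $1/D_k\le 9/(32\epsilon^2\delta_k^2)$, which is one quarter of the coefficient in Ref. 2.

### 3.2. The Information in One Sequence

In Sections 3.2–3.4 we assume the short case. Put
$$R=\exp(M_++L^{2/3}),\qquad \tau=L^{-8},\qquad \xi=L^2/N.$$
By (2), $e^M\le 3Ke^{M_+}$. Since $1/N=e^{M-DL}$, we obtain
$$\ln R=o(L),\qquad J=o(L),\qquad \xi+u(aL/2)\le e^{-\Omega(L)}K.\tag{5}$$
The quantities $J$ and $K$ can be exponentially small, so all error terms must be measured relative to them.

**Lemma 3.3.** *In the short case the following hold.*

*(a) $\Pr(U>R)\le e^{-\Omega(L^{1/3})}K$.*

*(b) Fix $\rho\in(0,1)$. Let $X'$ be a sum of $L$ independent binary variables with means at most $a$, of which at least $\rho L$ have means at most $\frac14$. Then $E\min(u(X'),1)\le e^{-\Omega(L)}K$.*

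*(c) The probability $p=\Pr(U>\tau)$ satisfies $p^2=o(J)$.*

*(d) If $J/K\to\infty$, there is $\ell\to\infty$ such that, for large $L$, $\ell\le\ln R$ and $\ell\Pr(U\ge e^\ell)\ge J/5$.*

**Proof.** Let $T(i)=\Pr(X\ge i)$ for integers $i$. The binomial distribution is log-concave, and hence so is $T$. Thus $T(i+j)/T(i)$ is nonincreasing in $i\le L$ for each $j\ge0$.

(a) Let $i$ be the least integer with $i\ge aL$ and $u(i)\ge1$. Then $T(i)\le K$ and $u(i)\le e^{M_++\beta}$. Comparing with the ratio at $\lceil aL\rceil$ gives $T(i+j)\le3Ke^{-2j^2/L}$. Hence, for $v\ge2\beta$,
$$\Pr(U>e^{M_++v})\le3Ke^{-v^2/(2\beta^2L)}.\tag{6}$$
Take $v=L^{2/3}$.

(b) View $X$ as the number of successes in $L$ trials. In a fixed set of $\lceil\rho L\rceil$ trials, cancel each success independently with probability $\epsilon/a$. Let $V$ be the number cancelled. Then $X'$ is stochastically at most $X-V$. Given $X$, the successes form a uniform subset of the trials. Two applications of Hoeffding's inequality show that, given any value $X\ge aL/2$, we have $V\ge\epsilon\rho L/8$ except with probability $e^{-\Omega(L)}$. With $v=\beta\epsilon\rho L/16$, it follows that
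$$E\min(u(X'),1)\le u(aL/2)+e^{-\Omega(L)}K+E\min(Ue^{-2v},1).$$
The last term is at most $e^{M_+-v}K+\Pr(U>e^{M_++v})$. Now use (5) and (6).

(c) We have $J\ge p\tau/3$. If $p\le L^{-9}$, this gives $p^2\le3J/L$.

Suppose that $p>L^{-9}$, and let $j=\lceil L^{1/4}\rceil$. For $0\le i\le aL+4\sqrt{L\ln L}$,
$$\frac{\Pr(X=i+1)}{\Pr(X=i)}=\frac{(L-i)a}{(i+1)(1-a)}\ge1-O\Big(\sqrt{\tfrac{\ln L}{L}}\Big).$$
So $\Pr(X=i+j)\ge(1-o(1))\Pr(X=i)$ uniformly for $0\le i\le aL+3\sqrt{L\ln L}$. Larger values of $X$ have total probability at most $L^{-18}$. Summing over the $i$ in this range with $u(i)>\tau$ gives $\Pr(U>\tau e^{\beta j})\ge p/2$. Since $g(\tau e^{\beta j})\to\infty$, we get $p^2\le p=o(J)$.

(d) Let $i_0$ be the least integer with $u(i_0)\ge1$. Then $T(i_0)\le K$, and $T(i_0)>0$ for large $L$ by (2). Let $j$ be the least positive integer with $T(i_0+j)\le T(i_0)/2$. Log-concavity gives $T(i_0+ij)\le2^{-i}T(i_0)$, so
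$$E(\ln U)_+\le\beta\sum_{i\ge0}T(i_0+i)\le2\beta jT(i_0).$$
Put $\ell=\beta(j-1)$ and $\pi=\Pr(U\ge e^\ell)$. Then $T(i_0)/2\le\pi\le K$, and (2) gives $J\le(1+2\beta)K+4\ell\pi$. Thus $\ell\pi\ge J/5$ for large $L$, and $\ell\to\infty$. Finally, $\ell\le L\ln4$, because $\pi>0$ and $U\le4^L$. If $\ell>\ln R$, part (a) would give $\ell\pi=o(J)$, a contradiction. □

Call $c$ *typical* if $\Delta_q(c,c)\ge2L/3$ for all $q\ne0$ and
$$\sum_{0<|h-h'|<L}E_Q[U_h(c)U_{h'}(c)]\le\xi.\tag{7}$$
By Lemma 3.1(a), the average of this sum over $c$ is at most $2L/N$. By Markov's inequality and Lemma 3.1(c), $c$ is typical with high probability.

Disjoint windows are independent under $Q$. So, for typical $c$, any set $W$ of positions, and any function $f$ with $0\le f(y)\le u(A(c,y))$,
$$\Big|\mathrm{Var}_Q\sum_{h\in W}f(s^h)-|W|\,E_Qf(s^1)^2\Big|\le\xi.\tag{8}$$

**Lemma 3.4.** *In the short case, uniformly over typical $c$,*
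$$E_{P_c}\ln\Lambda_c=(1+o(1))J.$$
*If $n=O(L/J)$, then with high probability $\ln\mathcal L(c)=nJ+o(L)$ and $\Lambda_c(s_i)\le R^3$ for all $i$.*

**Proof.** Write $U_h=U_h(c)$, $\Lambda=\Lambda_c$ and $\psi(v)=v\ln v-v+1$. Then $E_{P_c}\ln\Lambda=E_Q\psi(\Lambda)$.

First, there is an absolute constant $C$ such that, for $y,z\ge0$,
$$\left|\psi(y+z)-\tfrac12(y-1)^2-\varphi(z)\right|\le C\left(|y-1|^3+z|y-1|\right).\tag{9}$$
Indeed, $\psi(y)=\frac12(y-1)^2+O(|y-1|^3)$ on $[0,\infty)$, and
$$\psi(y+z)-\psi(y)-\varphi(z)=\int_0^z\ln\frac{y+v}{1+v}\,dv.$$
The absolute value of this integral is at most $2z|y-1|$ if $y\ge\frac12$. If $y<\frac12$, it is at most $z+1\le2z|y-1|+8|y-1|^3$.

Split $\Lambda=Y+Z$, where $Y$ collects the terms $U_h\le\tau$ and $Z$ collects the others. By (1), $E_QZ=p$ and $E_QY=1-p$. Put $\sigma^2=E[U;U\le\tau]\le\min(\tau,K)$. We estimate the terms of (9) at $(y,z)=(Y,Z)$.

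Since $g(v)=v/2+O(v^2)$, it follows from (5), (8) and Lemma 3.3(c) that
$$\tfrac12E_Q(Y-1)^2=\tfrac12(\sigma^2+p^2)+O(\xi)=E[g(U);U\le\tau]+o(J).\tag{10}$$
Since $0\le\varphi''\le1$ on $[0,\infty)$, we have $0\le\varphi(v+v')-\varphi(v)-\varphi(v')\le vv'$. Apply this repeatedly to the terms of $Z$. Disjoint pairs of windows contribute at most $p^2$ to the expected error, and overlapping pairs contribute at most $\xi$. Thus
$$E_Q\varphi(Z)=E[g(U);U>\tau]+o(J).\tag{11}$$

For the cubic error, split $Y-E_QY$ into $L$ sums according to $h\bmod L$. Each such sum $S$ has independent centered terms bounded by $\tau$, and has variance at most $\sigma^2$. So $ES^4\le3\sigma^4+\tau^2\sigma^2\le4\tau\sigma^2$, and $E|S|^3\le2\sigma^2\sqrt\tau$ by the Cauchy–Schwarz inequality. Minkowski's inequality gives
$$E_Q|Y-1|^3\le4p^3+8L^3\sigma^2\sqrt\tau=o(J).$$
For the mixed error, fix $h$ and remove from $Y$ the windows that meet window $h$. The removed part has mean at most $2L/N$, and the rest is independent of $U_h$. Summing over $h$ and using (7), we get
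$$E_Q[Z|Y-1|]\le p\,(E_Q|Y-1|+2L/N)+\xi=o(J).$$
Here we used $p=o(\sqrt J)$ and $E_Q|Y-1|=O(\sqrt J)$. Together with (9)–(11), this proves the formula for the mean.

Next we bound $P_c(\Lambda>R^3)=E_Q[\Lambda;\Lambda>R^3]$. Separating equal, disjoint and overlapping windows gives
$$E_Q\big[\Lambda;\max_hU_h>R\big]\le\sum_{h,h'}E_Q[U_h;U_{h'}>R]\le2\Pr(U>R)+\xi.$$
When $\max_hU_h\le R$, we have $\Lambda=\Lambda'$, where $\Lambda'=\sum_hU_h\mathbf 1\{U_h\le R\}$. This variable has mean at most 1, and by (8) it has variance at most $RK+\xi$. Hence $E_Q[\Lambda';\Lambda'>R^3]\le4(RK+\xi)/R^3$. By Lemma 3.3(a),
$$P_c(\Lambda>R^3)\le e^{-\Omega(L^{1/3})}K.\tag{12}$$

Finally, $v\ln^2v=O(\psi(v)\ln R)$ for $0\le v\le R^3$, and $\Lambda\le4^L$. With (12), this gives
$$E_{P_c}\ln^2\Lambda=O(J\ln R)=o(LJ).$$
If $n=O(L/J)$, the variance of $\ln\mathcal L(c)$ is therefore $o(L^2)$. Chebyshev's inequality and a union bound in (12) finish the proof. □

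### 3.3. Filtering Distant Candidates

A wrong candidate may have a very large likelihood ratio on a few sequences. We limit their influence by using the score
$$F(x)=\sum_{i=1}^n\ln\min(\Lambda_x(s_i),R^3).$$

**Lemma 3.5.** *In the short case, let $n=\lceil(1+\eta)L\ln4/J\rceil$ and fix $\rho\in(0,1)$. With high probability, every maximizer $\hat x$ of $F$ satisfies $\Delta(\hat x,c)\le\rho L$.*

**Proof.** Fix a typical $c$ and a string $x$ with $\Delta(x,c)>\rho L$. For $s\sim P_c$,
$$\min(\Lambda_x,R^3)\le\sum_{|h-H|\ge L}U_h(x)+R^3\sum_{|h-H|<L}\min(U_h(x),1).$$
Given $H$, the first sum has mean at most 1. By Observation 2.1 and Lemma 3.3(b), the second term has mean at most $2LR^3e^{-\Omega(L)}K=e^{-\Omega(L)}K$. Since $nK=O(L)$, we obtain $Ee^{F(x)}\le2$ for large $L$.

By Markov's inequality and a union bound, the probability that some such $x$ has $F(x)\ge(1+\eta/2)L\ln4$ is at most $2\cdot4^{-\eta L/2}$. By Lemma 3.4, with high probability $F(c)=(1+\eta)L\ln4+o(L)$. □

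### 3.4. Motif Refinement

It remains to separate $c$ from nearby strings. We use two bounds. The first applies even to a single wrong letter.

**Lemma 3.6.** *In the short case, for large $L$, every typical $c$ and every $x\ne c$ satisfy*
$$E_{P_c}\sqrt{\Lambda_x/\Lambda_c}\le1-\epsilon^2K/60.$$

**Proof.** Let $q_0$ minimize $\Delta_q(c,x)$. Every other $q$ has $\Delta_q(c,x)\ge L/3$. Otherwise two different shifts of $c$ would each agree with $x$ in more than $2L/3$ positions. They would then agree with each other in more than $L/3$ positions, contrary to typicality.

Since $x\neq c$, some position $j$ of $c$ is lost at shift $q_0$. Define
$$f(y)=\min(u(A(c,y)),1)\,\mathbf 1\{y[j]=c[j]\},\qquad \Theta=\sum_hf(s^h),\qquad \mu=E_Q\Theta.$$
Let $\bar f$ be the mean of $f$ on a copy of $c$. Conditioning on a match at $j$ increases the number of matches stochastically, so $aK\le\bar f\le K$.

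Under either $P_c$ or $P_x$, condition on $H$ and divide $\Theta$ into three parts.

1. The first part is window $H$ under $P_c$, or window $H+q_0$, if it exists, under $P_x$. Under $P_c$ its mean is $\bar f$. Under $P_x$ its mean is at most $\bar f/(4a)$, because position $j$ matches with probability at most $\frac14$ and every other position matches with probability at most $a$. In both cases its second moment is at most $K$.
2. The second part consists of the other windows with $|h-H|<L$. Each has at least $L/3$ lost positions. By Lemma 3.3(b), this part has mean and second moment $o(K)$.
3. The third part consists of the windows with $|h-H|\ge L$. They have the same joint law as under $Q$. Their sum has mean within $2L/N$ of $\mu$. By (1) and (8), it has variance at most $K+\xi$.

It follows that $E_{P_c}\Theta-E_{P_x}\Theta\ge(\epsilon-o(1))K$, and that $E(\Theta-\mu)^2\le7K$ under both laws. By the Cauchy–Schwarz inequality,
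$$(\epsilon-o(1))^2K^2\le\sum_s\big(\sqrt{P_c}-\sqrt{P_x}\big)^2\cdot\sum_s\big(\sqrt{P_c}+\sqrt{P_x}\big)^2(\Theta-\mu)^2\le56K\Big(1-\sum_s\sqrt{P_cP_x}\Big).$$
The last sum equals $E_{P_c}\sqrt{\Lambda_x/\Lambda_c}$. □

Lemma 3.6 is not enough when $J$ is much larger than $K$. In that case we use the sequences whose planted copy matches $c$ well.

**Lemma 3.7.** *There is $\kappa=\kappa(\epsilon)>0$ with the following property. Let $s\sim P_c$, let $G$ be the event $U_H(c)\ge e^\ell$, and let $\pi=\Pr(G)$. For every $x$,*
$$E\big[\sqrt{\Lambda_x/\Lambda_c}\,;G\big]\le\pi\big(e^{-\ell/2}+2Le^{-\kappa\Delta(x,c)}\big).$$

**Proof.** Condition on $H$. Since $\Lambda_c\ge U_H(c)$, on $G$ we have
$$\sqrt{\Lambda_x/\Lambda_c}\le e^{-\ell/2}\Big(\sum_{|h-H|\ge L}U_h(x)\Big)^{1/2}+\sum_{|h-H|<L}\sqrt{U_h(x)/U_H(c)}.$$
The first sum is independent of $G$ and has mean at most 1. So the first term contributes at most $\pi e^{-\ell/2}$.

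Each term of the second sum is a product of functions of single letters. A letter outside the planted copy contributes a factor of mean at most 1. Let $\nu_j$ be the law of letter $j$ of the copy. This letter contributes the factor 1 if the shifted $x$ agrees with $c$ there. At each of the other positions, of which there are at least $\Delta(x,c)$, it contributes $\sqrt{\nu/\nu_j}$. Here $\nu$ is either uniform or the law of a copy of a letter different from $c[j]$.

In both cases this factor has mean at most $e^{-\kappa}$ for some $\kappa(\epsilon)>0$, and it is smallest at the letter $c[j]$. Reweight the letters by the normalized factors. They remain independent, and each letter of the copy now matches $c$ with probability at most $a$. So $G$ has reweighted probability at most $\pi$, and the term contributes at most $\pi e^{-\kappa\Delta(x,c)}$. □

**Lemma 3.8.** *In the short case, if $n\ge(1+\eta)n^*$, the maximum likelihood estimator equals $c$ with high probability.*

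**Proof.** It suffices to exhibit some successful estimator, and we may take $n=\lceil(1+\eta)n^*\rceil$. In particular, $nJ\ge L$. Let $\rho>0$ be a small constant, chosen below. Compute $\hat x$ as in Lemma 3.5, using as many of the sequences as that lemma requires. Let $\tilde x$ maximize $\mathcal L(x)$ subject to $\Delta(x,\hat x)\le\rho L$.

Call $x\ne c$ a *rival* if $\Delta(x,c)\le2\rho L$ and $\mathcal L(x)\ge\mathcal L(c)$. With high probability, $\tilde x$ is $c$ or a rival. Given a typical $c$, Lemma 3.6 and Markov's inequality yield
$$\Pr(x\text{ is a rival})\le e^{-\epsilon^2nK/60}.\tag{13}$$
Passing to a subsequence, we may assume that $J/K$ is bounded or tends to infinity.

If $J/K$ is bounded, then $nK=\Omega(L)$. For small enough $\rho$, (3) and (13) show that with high probability there is no rival. Then $\tilde x=c$.

Now suppose that $J/K\to\infty$. Take $\ell$ from Lemma 3.3(d), and let $G$ and $\pi$ be as in Lemma 3.7. Then
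$$n\pi\ell\ge L/5,\qquad nK\ge n\pi\ge\frac{L}{5\ln R}\to\infty.\tag{14}$$
So the event $\mathcal G$ that $G$ occurs in at least $n\pi/2$ sequences has high probability.

Let $d=\Delta(x,c)\ge\ln^2L$ and $\lambda=\frac12\min(\ell,\kappa d)$. Then $\lambda\to\infty$ uniformly in $x$. By Lemma 3.7 and the bound $E\sqrt{\Lambda_x/\Lambda_c}\le1$, for large $L$ we have
$$E\big[\sqrt{\Lambda_x/\Lambda_c}\;e^{\lambda\mathbf 1_G}\big]\le1+2\pi.$$
Multiplying over the sequences and applying Markov's inequality gives
$$\Pr(x\text{ is a rival},\ \mathcal G)\le e^{2n\pi-\lambda n\pi/2}\le e^{-\lambda n\pi/4}\le e^{-L/40}+e^{-\kappa dn\pi/8}.$$
Put
$$d_0=\max\{\ln^2L,\ 66Le^{-\kappa n\pi/8}\}.$$
Sum the last bound over all $x$ with $d_0\le\Delta(x,c)\le2\rho L$, using (3). The first terms total $o(1)$ if $\rho$ is small enough. The second terms total at most $\sum_{d\ge d_0}2^{-d}=o(1)$. Hence $\Delta(\tilde x,c)<d_0$ with high probability. After passing to a further subsequence, one of two cases holds.

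*Case 1: $M\le L/\ln^4L$.* By (14), $nK\ge n\pi\ge\frac1{10}\ln^4L$, and so $d_0=\ln^2L$ for large $L$. Only $e^{O(\ln^3L)}$ strings lie within distance $d_0$ of $c$. By (13), with high probability none of them is a rival. Thus $\tilde x=c$.

*Case 2: $M>L/\ln^4L$.* Now $\ln R\le2M$, so $n\pi\ge L/(10M)$. Since $L/M\to\infty$, this gives $d_0=o(M)$. Also $n\ge(1+\eta)\ln L/B$, and $n\le L^2$ by (2). Output a minimizer of $\sum_id(x,s_i)$ subject to $\Delta(x,\tilde x)\le d_0$. With high probability this set contains $c$ and lies within distance $2d_0\le M/(10\beta)$ of $c$. By Lemma 3.2, the output is $c$ with high probability. □

### 3.5. The Combined Algorithm

Fix $k=k(\epsilon)$ with $D_k>D/2$. Algorithm 2 (Fig. 2) enumerates all patterns only when their number is polynomial in $m$.

```
                          Algorithm 2
Input    Sequences s_1, ..., s_n of length m, an integer L, and epsilon.
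Output   A string of length L.
1. If ln N < DL/2, run Algorithm 1 on the first min(n, L^2) sequences
   and return its output.
2. Otherwise, compute the likelihood of every string of length L and
   return a string with the largest likelihood.
```
Fig. 2. The combined algorithm.

The preceding results give our main theorem.

**Theorem 3.2.** *Fix $0<\epsilon<\frac34$ and $\eta>0$. Let $L\to\infty$, with $m\ge L$ arbitrary. If $n\ge(1+\eta)n^*$, then Algorithm 2 outputs $c$ with probability $1-o(1)$. It uses $nm^{O(1)}$ arithmetic operations, where the exponent depends only on $\epsilon$.*

**Proof.** When Step 1 is used, apply Theorem 3.1 with $\gamma=D_k-D/2$. Suppose that Step 2 is used. In the short case, apply Lemma 3.8. In the long case, Lemma 3.2 on $\min(n,L^2)$ sequences gives a successful estimator, so maximum likelihood also succeeds.

Step 1 takes time $O(Lm^{k+1}n)$. Step 2 takes $O(4^LLmn)$ operations, and it is used only when $4^L\le m^{(2\ln4)/D}$. □

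## 4. LOWER BOUND

We now show that the number of sequences in Theorem 3.2 cannot be reduced, whatever the running time.

**Theorem 4.1.** *Fix $0<\epsilon<\frac34$ and $0<\eta<1$. Let $L\to\infty$, with $m\ge L$ arbitrary. If $n\le(1-\eta)n^*$, then every estimator outputs $c$ with probability $o(1)$.*

**Proof.** Additional sequences cannot lower the best success probability, so take $n=\lfloor(1-\eta)n^*\rfloor$. Along a subsequence, the same term always attains the maximum in $n^*$.

First suppose that $n^*=\ln L/B$. Reveal all planted positions to the estimator. The $L$ columns are then independent, and the best rule takes a most frequent letter in each, with ties broken at random. Its error probability in one column is at least half the probability that a fixed wrong letter receives at least as many votes as the correct one.

Cramér's theorem [17] states that, for independent copies of a bounded variable $S$ with $ES<0<\Pr(S>0)$, the sum of $n$ copies is nonnegative with probability $(\min_\theta Ee^{\theta S}+o(1))^n$. Apply it to the score used for (4). The error probability in one column is at least $e^{-(B+o(1))n}\ge L^{-1+\eta/2}$. So all columns are correct with probability at most $\exp(-L^{\eta/2})$.

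Now suppose that $n^*=L\ln4/J\ge\ln L/B$. Then $J=o(L)$, and by (2) we are in the short case. By Lemma 3.4, with high probability $\mathcal L(c)\le4^{(1-\eta/2)L}$. For any estimator $\hat c$,
$$\Pr\big(\hat c=c,\ \mathcal L(c)\le4^{(1-\eta/2)L}\big)=4^{-L}\sum_xE_{Q^n}\big[\mathcal L(x);\ \hat c=x,\ \mathcal L(x)\le4^{(1-\eta/2)L}\big]\le4^{-\eta L/2}.$$
This proves the theorem. □

The threshold has simpler forms in the main ranges of the parameters. Put $\omega=\beta\sqrt{a(1-a)}$ and $w(\theta)=a(4a)^\theta+3b(4b)^\theta$.

**Corollary 4.1.** *For fixed $\epsilon$ and $L\to\infty$, the threshold of Theorems 3.2 and 4.1 satisfies the following.*

*(a) If $M/\sqrt L\to+\infty$, then $n^*\sim\max\{L\ln4/M,\ \ln L/B\}$.*

*(b) If $M/(\omega\sqrt L)\to z\in\mathbb R$, and $\mathcal N$ is a standard normal variable, then*
$$n^*\sim\frac{\sqrt L\,\ln4}{\omega\,E(\mathcal N+z)_+}.$$

*(c) If $(\ln N)/L\to\alpha\in(D,\infty)$, then*
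$$\frac{\ln n^*}{L}\to\max_{0\le\theta\le1}\{\theta\alpha-\ln w(\theta)\}>0.$$

*(d) If $\liminf(\ln N)/L>w'(1)/w(1)$, then*
$$n^*\sim\frac{2NL\ln4}{(1+16\epsilon^2/3)^L}.$$

**Proof.** We have $|J-E(\ln U)_+|\le1$, and $\ln U$ has mean $M$ and variance $\omega^2L$. This gives (a). With the central limit theorem and uniform integrability, it also gives (b).

For the other parts, note that $EU^\theta=w(\theta)^LN^{-\theta}$. Let $E_\theta$ denote expectation after reweighting by $U^\theta/EU^\theta$. Under this law $X$ is still binomial, and $\ln U=Lw'(\theta)/w(\theta)-\ln N+o(L)$ with high probability.

In (c), let $\theta$ be the maximizer. Both $\theta$ and the maximum are positive, because $w'(0)/w(0)=D<\alpha$. We have
$$K=EU^\theta\cdot E_\theta\min(U^{1-\theta},U^{-\theta}).$$
With high probability under the reweighted law, $\ln U=o(L)$ if $\theta<1$, and $\ln U\le o(L)$ if $\theta=1$. So the last factor lies between $e^{-o(L)}$ and 1. Finally, $K/3\le J\le(1+L\ln4)K$ by (2).

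In (d), $J=EU\cdot E_1[g(U)/U]$, and $U\to0$ in probability under the reweighted law. The ratio $g(v)/v$ is bounded and tends to $\frac12$ as $v\to0$. Hence $J\sim w(1)^L/(2N)$, and $w(1)=1+16\epsilon^2/3$. □

For example, take the mutation probability $0.27$ used in Ref. 2. The theorems there require $L>21.1\ln m$ for $k=1$, and $L>8.6\ln m$ however large $k$ is. They also require $n>4L$. Here $1/D\approx1.975$ and $1/B\approx2.72$. So, as $L\to\infty$, the conditions $L\ge2\ln m$ and $n\ge2.8\ln L$ suffice, while $2.7\ln L$ sequences never do.

## 5. CONCLUSION

For a fixed mutation probability and a uniformly random consensus of growing length, exact recovery in the VM model has a sharp threshold at $n^*$ sequences, for every sequence length $m\ge L$. The term $L\ln4/J$ is the cost of singling out the consensus among $4^L$ patterns. The term $\ln L/B$ is the cost of getting every letter right once the copies are aligned.

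Our results are asymptotic, and we make no claim about performance on small instances. The degree of the running time of Algorithm 2 depends on $\epsilon$. We do not know whether the threshold can be reached with a degree independent of $\epsilon$.
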